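# A Short Proof of the Convergence of FALCONS

Claude

*Autonomous unpublished manuscript*

## Abstract

FALCONS is a real-time search method, due to Furcy and Koenig, that moves to successors with smallest f-values. They proved that each of its trials terminates and that, with systematic tie-breaking, repeated trials converge to a shortest path. We give a short, self-contained proof under their assumptions: a finite and possibly directed state space, positive real action costs, a goal that is reachable from every state, and admissible but possibly inconsistent initial values. The proof rests on two observations. First, late value updates merely copy the distance of one value from its limit to another value, and so the updates must stop. Second, from then on neither a move nor a reset to the start can increase the f-value of the current state, and so this f-value becomes constant. Termination and optimality then follow from a single inequality.

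## Introduction

Real-time search methods alternate between a local search and the execution of an action, and they improve their heuristic values along the way. Learning Real-Time A\* (LRTA\*) moves to a successor with the smallest estimated cost to go (Korf 1990). FALCONS (Furcy & Koenig 2000a) uses this estimate only to break ties. Its primary criterion is the f-value, an estimate of the cost of a shortest path from the start to the goal through the successor. Furcy and Koenig state three theorems: FALCONS terminates, it converges to a path, and this path is a shortest one. They describe the proofs as considerably harder than those for LRTA\* and defer them to a technical report (Furcy & Koenig 2000b; see also Furcy 2004).

We know of no other proof for FALCONS, although related methods have been analyzed since. A central step is to show that the values change only finitely often. Bulitko and Lee (2006) do this with a lower bound on the size of each increase, and Hernández and Baier (2012) by restricting the values that can occur. Wild Thomas and Ruml (2025; 2026) give general frameworks for proving that real-time search methods reach a goal.

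In this paper, we prove the three theorems together, under the original assumptions and without relying on any earlier result. The proof neither bounds the increases nor describes the values that can occur. It also needs no separate analyses of cycles and of the final trial, because it follows the f-value of the current state through the whole run, resets included. The discussion at the end identifies the ingredients that we owe to earlier work.

## Definitions

Let $S$ be the set of states, $s_{start}$ the start, and $succ(s)$ and $pred(s)$ the successors and predecessors of state $s$. One or more states are goals. Moving from $s$ to $t \in succ(s)$ costs $c(s,t)$. We write $gd(s)$ for the least cost of a path from $s$ to a goal, and $sd(s)$ for the least cost of a path from the start to $s$ (infinite if there is none). A *shortest path* is a path from the start to a goal with cost $gd(s_{start})$.

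FALCONS stores two real numbers $g(s)$ and $h(s)$ for each state. We call these the *values*. They are *admissible* iff $0 \le g(s) \le sd(s)$ and $0 \le h(s) \le gd(s)$ for all $s$. The f-value of a state is computed from the current values as

$$f(s) := \max\big(g(s)+h(s),\; h(s_{start})\big).$$

## Assumptions

Like Furcy and Koenig, we assume throughout that $S$ is finite, all action costs are positive, $gd(s)$ is finite for all $s$, and the initial values are admissible. Actions need not be reversible, costs need not be rational, and the values need not be consistent.

## FALCONS

Figure 1 shows one *trial* of FALCONS. We skip Step 2 in a goal, where its result is not used, and we omit maxima over empty sets. The minima are over nonempty sets, since every non-goal state has a successor and every visited state other than the start has a predecessor.

> 1. $s := s_{start}$.
> 2. If $s$ is not a goal, consider the successors of $s$ with the smallest f-value. Among them, choose an $s'$ that minimizes $c(s,s')+h(s')$.
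> 3. If $s \ne s_{start}$, then
> $$g(s) := \max\Big(g(s),\ \min_{p \in pred(s)}\big(g(p)+c(p,s)\big),\ \max_{t \in succ(s)}\big(g(t)-c(s,t)\big)\Big).$$
> If $s$ is not a goal, then
> $$h(s) := \max\Big(h(s),\ \min_{t \in succ(s)}\big(c(s,t)+h(t)\big),\ \max_{p \in pred(s)}\big(h(p)-c(p,s)\big)\Big).$$
> 4. If $s$ is a goal, end the trial.
> 5. Move to $s'$, that is, set $s := s'$, and go to 2.
>
> Figure 1: FALCONS (Furcy & Koenig 2000a)

Whenever a trial ends, FALCONS is *reset* to the start and begins a new trial with its current values. We call the whole process a *run*. Whether or not all trials end, a run is an infinite sequence of moves and resets. The ties that remain in Step 2 are broken *systematically* iff each state uses one fixed ordering of its successors for the whole run.

## The Proof: A Naive Approach

This section is only motivation. The values never decrease and are bounded, so it is tempting to replace them with their limits and analyze FALCONS there. However, a tie between limits need not be a tie at any finite time.

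**Convergence in the limit is not enough:** Consider the undirected path $s_{start}, s_1, s_{goal}$ with unit costs and initial values $g/h$ of $0/1$, $1/1$, and $2/0$. Suppose that Step 3 moved each value only halfway to its prescribed new value. After $k$ visits to the start we would have

$$f(s_{start}) = 2-2^{-k} < 2 = f(s_{goal}).$$

This variant would therefore alternate between $s_{start}$ and $s_1$ forever, even though its values tend to the true distances. We thus need to know that the values of FALCONS actually attain their limits.

## The Proof: The Final Version

The following theorems hold for every run under the assumptions above.

**Theorem 1** *Every trial reaches a goal after finitely many moves.*

**Theorem 2** *If the remaining ties are broken systematically, then all but finitely many trials follow one and the same path.*

**Theorem 3** *All but finitely many trials follow a shortest path. In particular, the path in Theorem 2 is a shortest path.*

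We prove them together in five steps.

**The values remain admissible:** No value ever decreases. If $s$ is not a goal, then

$$gd(s) = \min_{t \in succ(s)}\big(c(s,t)+gd(t)\big) \quad\text{and}\quad gd(s) \ge gd(p)-c(p,s) \text{ for all } p \in pred(s).$$

Hence, if $h \le gd$ holds before an update of $h(s)$, then none of the three terms of the update exceeds $gd(s)$. The same argument with all actions reversed applies to $g$ and $sd$.

**The values stop changing:** Regard the values as $2|S|$ variables. Those of unvisited states are constant. Those of a visited state $s$ are nondecreasing and bounded by the finite numbers $sd(s)$ and $gd(s)$. Thus, every variable $x$ has a finite limit $\bar x$. Call $\bar x - x$ the *gap* of $x$.

Every change in Step 3 is an assignment $x := y + a$, where $x$ and $y$ are variables and $a$ is plus or minus an action cost. There are only finitely many such assignments. After some time, therefore, all changes are made by assignments that are executed infinitely often. For each of these, taking limits along its executions gives $\bar x = \bar y + a$. Executing it thus sets the gap of $x$ to

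$$\bar x - (y+a) = \bar y - y,$$

which is the gap of $y$. So, from that time on, gaps are only copied, and they all stay in the finite set of gaps present at that time. Each change of a variable strictly decreases its gap. Consequently, there are only finitely many changes.

From now on, we consider only the part of the run after the last change, where $g$, $h$, and $f$ are fixed functions.

**The f-value of the current state stops changing:** Consider a move from $s$ to $s'$, and let $u$ be a successor of $s$ that minimizes $c(s,u)+h(u)$. Since Step 3 changes nothing,

$$c(s,u)+h(u) \le h(s) \qquad\text{and}\qquad g(u)-c(s,u) \le g(s). \tag{1}$$

(If $s = s_{start}$, then $g(s)$ is not updated, but the second inequality holds because $g(u) \le sd(u) \le c(s,u)$ and $g(s)=0$.) Adding the two inequalities gives $g(u)+h(u) \le g(s)+h(s)$ and thus $f(u) \le f(s)$. Since $s'$ has the smallest f-value among the successors,

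$$f(s') \le f(u) \le f(s). \tag{2}$$

So no move increases the f-value of the current state. No reset increases it either, because $f(s_{start}) = h(s_{start})$ and every f-value is at least $h(s_{start})$. Since $S$ is finite, the f-value of the current state is constant from some time $T$ on.

For every move after $T$, both inequalities in (2) are therefore equalities. Thus, $u$ is also a successor with the smallest f-value, and Step 2 and (1) give

$$c(s,s')+h(s') \;\le\; c(s,u)+h(u) \;\le\; h(s). \tag{3}$$

**FALCONS terminates:** By (3), every move after $T$ leads to a state with a strictly smaller h-value. Since $S$ is finite, no trial can go on forever. This proves Theorem 1.

**FALCONS converges to a shortest path:** All but finitely many trials begin after $T$. Let $s_0, \ldots, s_n$ be the states of such a trial. Summing (3) over its moves gives

$$\sum_{i=0}^{n-1} c(s_i,s_{i+1}) \;\le\; h(s_0)-h(s_n) \;\le\; gd(s_{start}),$$

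so the trial follows a shortest path. If the remaining ties are broken systematically, then the choice in Step 2 depends only on the current state, so all of these trials follow the same path. This proves Theorems 2 and 3. ∎

## Discussion of Results and Future Work

We did not have access to the original proofs while writing. Our comparison with them rests on their description in (Furcy & Koenig 2000a) and on our recollection of the version in (Furcy 2004), which is a chain of roughly ten lemmas. As we recall it, that version also shows that the values remain admissible and change finitely often, that moves without updates do not increase the f-value, and that tie-breaking makes progress when the f-value stays the same. We claim neither these facts nor the comparison with the successor $u$ that LRTA\* would choose. Summing (3) along a trial is standard in the analysis of LRTA\*.

Our contribution consists of two simplifications. The first is the copying of gaps. FALCONS both adds and subtracts action costs, and signed sums of real costs can be arbitrarily close to zero. It is therefore not evident that the increases are bounded away from zero, or that only finitely many values can occur. Passing to gaps removes the costs from the updates, so neither question arises. The device resembles reweighting a graph with a potential (Johnson 1977), but we have not seen it used for this purpose. The second simplification is to treat a reset as one more step that cannot increase the f-value. One then need not prove separately that the f-value is constant on cycles, for termination, and on the final path, for optimality.

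The same proof covers the further correctness claims in (Furcy & Koenig 2000a). Directed domains and multiple goals are already included. Their convergence test, which stops after a trial that changes no value, is also justified. Such a trial eventually occurs, systematic tie-breaking repeats it forever, and so it follows a shortest path by Theorem 3. Finally, the theorems hold for FALCONS without g updates if the g-values are consistent, that is, if they also satisfy $g(t) \le g(s)+c(s,t)$ for all $s$ and $t \in succ(s)$. Consistency then supplies the second inequality in (1), and the rest of the proof is unchanged.

The proof also shows that Theorems 1 and 3 hold however the remaining ties are broken. Moreover, (1) uses only the terms of Step 3 that involve successors. All three theorems thus remain true if both terms that involve predecessors are deleted.

Like the original theorems, ours give no bound on the travel cost to convergence. Obtaining one along these lines would require a quantitative version of the argument about gaps.

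## Conclusions

We gave a short proof that, under the assumptions of Furcy and Koenig, FALCONS terminates and, with systematic tie-breaking, converges to a shortest path. Its values stop changing because late updates only copy gaps. The f-value of its current state then stops changing because neither moves nor resets increase it. From then on, every move of FALCONS minimizes the estimated cost to go, and the proof ends as it does for LRTA\*.
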